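# Note on second order partitions of unity for learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every probability measure on $[0,1]^d$ admits a partition of unity with $N$ elements whose averaging operator approximates all $C^{1,1}$ functions with the optimal order $N^{-2/d}$ in $L^p$, $p<\infty$. The constant does not depend on the measure. This order is impossible for $p=\infty$, and also for partitions chosen independently of the measure. We give applications to the approximation classes and the regression estimator of [9].

**Keywords:** nonparametric regression, partition of unity, Durrmeyer operators.

Mathematics Subject Classification: 41A36, 41A25, 62G08, 68T05.

## 1. Introduction

Dziedziul and Wolnik [9] extended the piecewise constant estimator of [4] to arbitrary partitions of unity. Their bound for the sample error depends only on the number of elements, so the partition may be chosen freely to reduce the approximation error. They also remark, without proof, that the meaningful exponents for their approximation classes are $s\le 2$. We ask whether second order can really be reached when nothing is assumed about the underlying measure. The answer is positive.

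We keep the setting of [9]. Let $X=[0,1]^d$ and let $\varrho$ be a Borel probability measure on $X\times[-A,A]$, with marginal $\varrho_X$ and regression function $f_\varrho$. The norm of $L^2(\varrho_X)$ is written $\|\cdot\|$. A *partition of unity* is a family $\mathbf M=\{M_v\}_{v\in T}$ of $N=|T|$ nonnegative Borel functions on $X$ with sum $1$. Zero functions are allowed. For a Borel probability measure $\mu$ on $X$ put
$$
Q_{\mathbf M}f=\sum_v c_v(f)M_v,\qquad c_v(f)=\frac{\int fM_v\,d\mu}{\int M_v\,d\mu},
$$
where $0/0=0$. Given an independent sample $\mathbf z=(x_j,y_j)_{j=1}^m$ from $\varrho$, the estimator is
$$
f_{\mathbf z}=\sum_v c_v(\mathbf z)M_v,\qquad c_v(\mathbf z)=\frac{\sum_j y_jM_v(x_j)}{\sum_j M_v(x_j)} .
$$
For $\mu=\varrho_X$ and any fixed $\mathbf M$, Theorem 1.1 of [9] gives
$$
E\|Q_{\mathbf M}f_\varrho-f_{\mathbf z}\|^2=O(N/m). \tag{1}
$$

For $f\in C^{1,1}(X)$ let $[f]=\sup|\nabla f|+\operatorname{Lip}(\nabla f)$. The letters $C,c$ denote positive constants depending only on $d$, and $C_p$ may also depend on $p$.

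Indicators of equal cubes give an approximation error $O(N^{-1/d})$ for every $\mu$. The Bernstein basis leads to the Bernstein–Durrmeyer operators with arbitrary measure [2], for which the $L^p$ estimates of [3] are also of first order. Higher order is obtained in [5] from local least squares, which gives up positivity. Dual quantization [13] is positive and of second order, but its coefficients are point values instead of averages. The difficulty with $Q_{\mathbf M}$ is that the same function $M_v$ serves both for averaging and for reconstruction.

Our main result is the following.

**Theorem 1.1.** *For every $\mu$ and every $N\geq1$ there is a partition of unity $\mathbf M$ with $N$ elements such that*
$$
\|f-Q_{\mathbf M}f\|_{L^p(\mu)}\le C_p\,N^{-2/d}\,[f]
$$
*for all $f\in C^{1,1}(X)$ and all $1\le p<\infty$.*

This doubles the best exponent that we know of for these operators under an arbitrary measure. We show after Theorem 1.2 that the order cannot be improved.

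**Proof.** We reduce the theorem to the construction of a family that covers a fixed fraction of the mass. We then build a continuum family of this kind and discretize it without error.

**Step 1. Two reductions.** Let $n=d+1$ and let $\Phi(x)=(x,|x|^2)\in\mathbb R^n$ collect the Korovkin test functions. For any probability measure $\nu$ on $X$, Taylor's formula and the identity $|x'-x|^2=|x'|^2-|x|^2-2\langle x,x'-x\rangle$ give
$$
\Big|\int f\,d\nu-f(x)\Big|\le C[f]\,\Big|\int\Phi\,d\nu-\Phi(x)\Big|. \tag{2}
$$
It therefore suffices to obtain
$$
\|Q_{\mathbf M}\Phi-\Phi\|_{L^p(\mu)}\le C_pN^{-2/d}. \tag{3}
$$

Split $X$ into finitely many boxes of diameter at most $N^{-2/d}$, and let $\kappa$ send each box to one of its points. Then $|\Phi-\Phi\circ\kappa|\le CN^{-2/d}$. If $\{M_v\}$ satisfies (3) for the image of $\mu$ under $\kappa$, then $\{M_v\circ\kappa\}$ satisfies it for $\mu$, with a larger constant. So we may assume that $\mu$ is carried by a finite set $S$, with masses $\mu_x>0$.

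Steps 2–4 will prove the following.

*Claim. For $0<\epsilon\le1$ there are at most $C\epsilon^{-d/2}$ functions $L_v:S\to[0,\infty)$, and points $\zeta_v\in\mathbb R^n$, such that*
$$
\theta:=\sum_vL_v\le1,\qquad \sum_x\mu_x\theta(x)\ge\beta, \tag{4}
$$
$$
\sum_x\mu_xL_v(x)(\zeta_v-\Phi(x))=0\quad\text{for all }v, \tag{5}
$$
$$
\Big|\sum_vL_v(x)(\zeta_v-\Phi(x))\Big|\le\epsilon\quad\text{for all }x\in S, \tag{6}
$$
*where $\beta\in(0,1)$ depends only on $d$.*

To deduce (3), put $u_1=1$ and $\epsilon_j=j^{4/d}\epsilon$. As long as $\epsilon_j\le1$ and $u_j\not\equiv0$, apply the Claim with $\epsilon_j$ to the normalized measure $u_j\mu$ on $\{u_j>0\}$. Add the functions $u_jL_v$ to $\mathbf M$ and put $u_{j+1}=u_j(1-\theta)$. When the process stops, add the remaining function $u_j$.

The result is a partition of unity with at most $1+C\epsilon^{-d/2}\sum j^{-2}\le C'\epsilon^{-d/2}$ elements. By (5), the average of $\Phi$ belonging to a nonzero element $u_jL_v$ is $\zeta_v$. Hence (6) gives
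$$
|Q_{\mathbf M}\Phi-\Phi|\le C\sum_j\epsilon_ju_j .
$$
This includes the last function, because either it vanishes or its $\epsilon_j$ exceeds $1$. By (4) we have $\int u_j^p\,d\mu\le(1-\beta)^{j-1}$, so the right side has $L^p$ norm at most $C_p\epsilon$. We take $\epsilon=(C'/N)^{2/d}$ if $N\ge C'$. For $N<C'$ the single function $1$ suffices.

**Step 2. A continuum family.** We use a regularized transport problem with a power kernel, related to those of [12]. The integration by parts at the end of this step is in the spirit of Fathi's construction of Stein kernels [10].

Let $B$ be the closed unit ball of $\mathbb R^n$, with normalized Lebesgue measure $d\xi$, and let $k=n+1$. For $\phi\in\mathbb R^S$, $a\in(0,\infty)^S$ and $\xi\in\mathbb R^n$ consider
$$
t\longmapsto t+\frac1k\sum_x\mu_xa_x\big(t+\phi_x-\langle\Phi(x),\xi\rangle\big)^{-k}
$$
on the half-line where all the brackets are positive. This function has positive second derivative and tends to infinity at both ends. Its minimizer $\psi(\xi)$ is thus unique and smooth in $(\xi,\phi,a)$. Write
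$$
D_x(\xi)=\psi(\xi)+\phi_x-\langle\Phi(x),\xi\rangle>0,\qquad \gamma_x=a_xD_x^{-k-1}.
$$
The minimizer is characterized by
$$
\sum_x\mu_x\gamma_x(\xi)=1. \tag{7}
$$
So the epigraph of $\psi$ is the set where the convex function $\sum_x\mu_xa_x(t+\phi_x-\langle\Phi(x),\xi\rangle)^{-k-1}$ of $(\xi,t)$ is at most $1$. Consequently $\psi$ and all $D_x$ are convex.

We choose $(\phi,a)$ to minimize
$$
J=\int_B\Big(\psi+\frac1k\sum_x\mu_xa_xD_x^{-k}\Big)d\xi+\sum_x\mu_x\Big(\phi_x-\frac\epsilon k\log a_x\Big).
$$
To see that this is possible, let $\ell(t)=t-\epsilon\log t$, so that $\ell(t)\ge\frac\epsilon4(t+|\log t|)$. Since $\int_B\xi\,d\xi=0$,
$$
J=\sum_x\mu_x\int_B\Big(\ell(D_x)+\frac1k\ell(a_xD_x^{-k})\Big)d\xi .
$$
The quantities
$$
\phi_x-\phi_{x'}=\int_B(D_x-D_{x'}),\qquad \log a_x=\int_B\big(\log(a_xD_x^{-k})+k\log D_x\big)
$$
are therefore bounded on each sublevel set of $J$. Adding a constant to $\phi$ does not change $J$, so the minimum is attained.

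Now differentiate $J$ in $\phi_x$ and in $a_x$. The derivatives of $\psi$ drop out by (7), and we get
$$
\int_B\gamma_x=1,\qquad\int_B\gamma_xD_x=\epsilon. \tag{8}
$$

Let $s_x=\min_BD_x$ and $\alpha=2^{-2n-3}$. We show that
$$
\alpha\epsilon\le s_x\le\epsilon. \tag{9}
$$
The upper bound follows from (8). For the lower bound, let $V(t)$ be the measure of $\{\xi\in B:D_x\le ts_x\}$, $t\ge1$. Contract this set by the factor $1/t$ towards a minimum point. Convexity gives $V(t)\le t^nV(2)$. Thus
$$
\int_BD_x^{-k}\le\sum_{i\ge0}(2^is_x)^{-k}V(2^{i+1})\le2^{n+1}s_x^{-k}V(2),\qquad
\int_BD_x^{-k-1}\ge(2s_x)^{-k-1}V(2).
$$
By (8) the quotient of these two integrals is $\epsilon$, which proves (9).

Put $G(\xi)=1-|\xi|^2$ and
$$
K_x=\alpha\epsilon\,G\,\gamma_x/D_x\quad\text{on }B.
$$
By (9), $K_x\le\gamma_x$. By (8) and the Cauchy–Schwarz inequality, $\int K_x\ge\alpha(\int\sqrt G\,\gamma_x)^2$. Jensen's inequality and (7) now give
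$$
\int_BK_x\le1,\qquad\sum_x\mu_x\int_BK_x\ge\beta:=\alpha\Big(\int_B\sqrt G\Big)^2. \tag{10}
$$
Moreover,
$$
K_x\,(\nabla\psi-\Phi(x))=-\frac{\alpha\epsilon}{k+1}\,G\,\nabla\gamma_x .
$$
We sum this identity against $\mu_x$, using (7). We also integrate it by parts, using $G=0$ on $\partial B$ and $|\nabla G|\le2$. The results are
$$
\sum_x\mu_xK_x(\nabla\psi-\Phi(x))=0\ \text{ on }B,\qquad
\Big|\int_BK_x(\nabla\psi-\Phi(x))\Big|\le\epsilon. \tag{11}
$$
Relations (10) and (11) are (4)–(6) with the continuous index $\xi$ in place of $v$.

**Step 3. There are few essentially different $K_x$.** Let $\delta=(n+2)^{-2}$. We split $S$ into at most $C\epsilon^{-d/2}$ classes so that
$$
|K_x-K_{x'}|\le\delta K_{x'}\ \text{ on }B\quad\text{whenever $x,x'$ lie in one class.} \tag{12}
$$
This is a variant of the count of Macbeath regions in [1, Lemma 3.2]. We prove it with Minty's change of variables, which is used for a similar purpose in [7].

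For $x\in\mathbb R^d$ and $\xi\in B$ let
$$
g_\xi(x)=\langle\Phi(x),\xi\rangle+2|x|^2-\psi(\xi),\qquad U(x)=\max_{\xi\in B}g_\xi(x),\qquad\Delta_x(\xi)=U(x)-g_\xi(x).
$$
Then $D_x=s_x+\Delta_x$ for $x\in S$. Each $g_\xi$ equals $(2+\xi_n)|x|^2$ plus an affine function. Hence $U$ is convex, grows quadratically, and is $C$-Lipschitz on $[-2,3]^d$. The set
$$
\Omega_x=\{h:U(x+h)+U(x-h)-2U(x)\le\epsilon\}
$$
is a symmetric convex body. Comparing $U$ with a function $g_\xi$ that attains the maximum at $x$, we see that $|h|^2\le\epsilon/2$ on $\Omega_x$.

Suppose that $F\ge0$, that $F-U$ is affine, and that $h\in\Omega_x$. Then $F(x\pm h)\le2F(x)+\epsilon$, and convexity gives
$$
|F(x+rh)-F(x)|\le r(F(x)+\epsilon),\qquad0\le r\le1. \tag{13}
$$
Taking $F(x')=\Delta_{x'}(\xi)+(2+\xi_n)|x'-x|^2$, we obtain
$$
|\Delta_{x'}-\Delta_x|\le3r(\Delta_x+\epsilon)\ \text{ on }B,\qquad x'\in x+r\Omega_x. \tag{14}
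$$

We next count disjoint sets $x+r\Omega_x$. Let $U^*$ be the Legendre transform of $U$ and put
$$
\Gamma(x,w)=U(x)+U^*(w)-\langle x,w\rangle\ge0,\qquad
W=\{(x,w)\in[-1,2]^d\times\mathbb R^d:\Gamma(x,w)\le3\epsilon\}.
$$
On $W$ we have $\langle w,e\rangle\le U(x+e)-U(x)+3\epsilon$ for every unit vector $e$, so $|w|\le C$. For two points of $W$,
$$
0\le\Gamma(x,w')+\Gamma(x',w)\le6\epsilon+\langle x-x',w-w'\rangle .
$$
In particular $x+w=x'+w'$ implies $|x-x'|^2\le6\epsilon$. Fubini's theorem in the variables $(x,x+w)$ yields
$$
\operatorname{vol}W\le C\epsilon^{d/2}. \tag{15}
$$

For $x\in X$ let $\Lambda_x=\{w:\Gamma(x,w)\le\epsilon\}$. By (13) with $F=\Gamma(\cdot,w)$, we have $(x+\Omega_x)\times\Lambda_x\subset W$. We claim that
$$
\operatorname{vol}\Omega_x\cdot\operatorname{vol}\Lambda_x\ge c\epsilon^d. \tag{16}
$$
Take $w_0\in\partial U(x)$ and put
$$
F_0(h)=U(x+h)-U(x)-\langle w_0,h\rangle,\qquad H=\{F_0\le\epsilon/2\},\qquad H_0=H\cap(-H).
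$$
Then $H_0\subset\Omega_x$. If $w\in\frac\epsilon2H^\circ$, where $H^\circ$ is the polar body, convexity gives $\langle w,h\rangle\le\max(\epsilon/2,F_0(h))$ for all $h$. Therefore $w_0+\frac\epsilon2H^\circ\subset\Lambda_x$. Also $H_0^\circ\subset H^\circ-H^\circ$. Now (16) follows from the inequalities of Rogers–Shephard and Mahler (see [14]):
$$
\operatorname{vol}(H^\circ-H^\circ)\le4^d\operatorname{vol}H^\circ,\qquad
\operatorname{vol}H_0\cdot\operatorname{vol}H_0^\circ\ge4^d/(d!)^2 .
$$

Fix a small $r>0$ and choose a maximal disjoint family among the sets $x+r\Omega_x$, $x\in S$. The corresponding products $(x+r\Omega_x)\times\Lambda_x$ are disjoint subsets of $W$. By (15) and (16), the family has at most $Cr^{-d}\epsilon^{-d/2}$ members. Assign each $x\in S$ to a member that meets $x+r\Omega_x$. Then subdivide each group according to the integer part of $s_x/(r\epsilon)$, which takes at most $1+1/r$ values.

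Let $x,x'$ lie in one of the resulting classes. Four applications of (14) give $(\Delta_x+\epsilon)/(\Delta_{x'}+\epsilon)=1+O(r)$. We also have $|s_x-s_{x'}|\le r\epsilon$ and, by (9), $D_{x'}\ge\alpha(\Delta_{x'}+\epsilon)$. Hence $D_x/D_{x'}=1+O(r)$ uniformly on $B$. Since
$$
K_x=\alpha\epsilon\,G\,D_x^{-k-2}\Big/\int_BD_x^{-k-1},
$$
a choice of $r$ depending only on $d$ gives (12).

**Step 4. Exact discretization.** Let $\nu$ be a finite measure and let $\mathcal V\subset L^1(\nu)$ have dimension at most $n+1$. Auerbach's lemma and the Hahn–Banach theorem give a basis $g_i$ of $\mathcal V$ and Borel functions $\sigma_i$ that are biorthogonal to it, with $\int|g_i|\,d\nu=1$ and $|\sigma_i|\le1$. The operator
$$
e\longmapsto\sum_i\sigma_i\int eg_i\,d\nu \tag{17}
$$
has rank at most $n+1$ and norm at most $n+1$ in the supremum norm. It preserves $\int eg\,d\nu$ for every $g\in\mathcal V$.

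Fix a class $S_0$ and a point $x_0\in S_0$. By (12) we can write $K_x=K_{x_0}(1+e(x,\xi))$ for $x\in S_0$, with $|e|\le\delta$. We use two operators of the form (17):

- $P$ acts in $x$, with $\nu=\mu|_{S_0}$ and $\mathcal V$ spanned by $1$ and the coordinates of $\Phi$;
- $R$ acts in $\xi$, with $\nu=K_{x_0}d\xi$ and $\mathcal V$ spanned by $1$ and the coordinates of $\nabla\psi$.

They commute. Using their Boolean sum, as in blending interpolation, put
$$
\widetilde K_x=K_{x_0}\big(1+(P+R-PR)e\big).
$$
Since $2(n+1)+(n+1)^2<1/\delta$, we have $\widetilde K_x\ge0$. Furthermore $K_x-\widetilde K_x=K_{x_0}(I-P)(I-R)e$. So replacing $K$ by $\widetilde K$ changes neither
$$
\sum_{x\in S_0}\mu_xK_x(\xi)\,(1,\Phi(x))\ \text{ for any }\xi,\qquad\text{nor}\qquad\int_BK_x\,(1,\nabla\psi)\ \text{ for any }x.
$$
We make this replacement in every class. Then (10) and (11) hold for $\widetilde K$.

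Within a class, the functions $\widetilde K_x=K_{x_0}(1+Pe+R(I-P)e)$ of $\xi$ span a space of dimension at most $2n+3$. Hence all the functions $\widetilde K_x$ and $\widetilde K_x\partial_i\psi$, $x\in S$, span a space of dimension $l\le C\epsilon^{-d/2}$.

The mean of a bounded Borel map $B\to\mathbb R^l$ lies in the convex hull of its range. By Carathéodory's theorem there is therefore a quadrature formula, with $l+1$ nodes $\xi_v\in B$ and weights $\omega_v\ge0$, that is exact on this space. Put
$$
L_v(x)=\omega_v\widetilde K_x(\xi_v),\qquad\zeta_v=\nabla\psi(\xi_v).
$$
Then (10) and (11) become (4)–(6). This proves the Claim and the theorem. ∎

We now return to the approximation classes of [9], with $\mu=\varrho_X$. A function $f\in L^2(\varrho_X)$ belongs to $\mathcal A^s$ if there are partitions of unity with $N=1,2,\dots$ elements for which $\|f-Q_{\mathbf M}f\|=O(N^{-s})$. Cutting the range of $f$ into equal intervals shows that every bounded function is in $\mathcal A^1$. Theorem 1.1 gives a whole further order, and this order is the last one.

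**Theorem 1.2.** *For every $\varrho_X$, every bounded Borel function belongs to $\mathcal A^2$. If the law of $f$ under $\varrho_X$ has a nonzero absolutely continuous part, then $f\notin\mathcal A^s$ for every $s>2$.*

**Proof.** For the first assertion we may assume $0\le f\le1$. Apply Theorem 1.1 with $d=1$ to the law of $f$ and the function $t\mapsto t$. The family $\{M_v\circ f\}$ gives the error $O(N^{-2})$.

For the second, let $F:X\to\mathbb R^l$ be square integrable and let $b\in\mathbb R^l$. Expanding the squares shows that
$$
\int\langle F-Q_{\mathbf M}F,\,F-b\rangle\,d\mu=\sum_v\int M_v|F-c_v(F)|^2d\mu. \tag{18}
$$
Suppose that the law of $F$ is not singular. Then it dominates a positive multiple of Lebesgue measure on some set of positive finite volume. Any $N$ balls whose radius is a sufficiently small multiple of $N^{-1/l}$ cover at most half of this set. So the right side of (18) is at least $c_{F,\mu}N^{-2/l}$, with $c_{F,\mu}>0$. It remains to take $F=f$ and use the Cauchy–Schwarz inequality. ∎

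The choice $F(x)=x$ shows that the order in Theorem 1.1 is optimal for every nonsingular $\mu$, even for $p=1$ and linear $f$.

The partition in Theorem 1.2 depends on the function to be approximated. The one in Theorem 1.1 does not, and with (1) it gives the rate $m^{-4/(d+4)}$ on $C^{1,1}$ when $\varrho_X$ is known. This is the minimax rate [8], and least squares estimators attain it [11]. The averages $f_{\mathbf z}$ attain it also when $\varrho_X$ is unknown.

**Theorem 1.3.** *Let $N=\lfloor m^{d/(d+4)}\rfloor$. One can assign to $x_1,\dots,x_m$ a partition of unity with $N$ elements in such a way that*
$$
E\|f_\varrho-f_{\mathbf z}\|^2\le C\big(A^2+[f_\varrho]^2\big)\,m^{-4/(d+4)}
$$
*whenever $f_\varrho\in C^{1,1}(X)$ and $\varrho_X$ has no atoms.*

**Proof.** Let $\mu$ be the empirical measure of $x_1,\dots,x_m$ and let $\mathbf M$ satisfy (3). By Step 1, $\mathbf M$ can be chosen as a function of the numbers of sample points in finitely many boxes, so the choice is measurable. Discard the elements that vanish on the sample. Define $b_v\in\mathbb R^m$ and $\zeta_v\in\mathbb R^n$ by
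$$
b_{vj}=\frac{M_v(x_j)}{\sum_iM_v(x_i)},\qquad\zeta_v=\sum_jb_{vj}\Phi(x_j).
$$
For $\zeta\in\mathbb R^n$ let
$$
g(\zeta)=\min_\lambda\Big(\Big|\sum_v\lambda_v\zeta_v-\zeta\Big|+\Big|\sum_v\lambda_vb_v\Big|\Big),
$$
where $\lambda$ runs over probability vectors and the norms are Euclidean. Put $h=g\circ\Phi$. Let $\lambda(x)$ be the minimizer of least norm for $\zeta=\Phi(x)$; it is a Borel function of $x$.

We keep the values $M_v(x_j)$ and set $M_v(x)=\lambda_v(x)$ at all other points. This does not change $c_v(\mathbf z)=\sum_jb_{vj}y_j$. Since $\varrho_X$ has no atoms, $f_{\mathbf z}=\sum_vc_v(\mathbf z)\lambda_v$ almost everywhere. Given $x_1,\dots,x_m$, the variance of this sum at $x$ is at most $A^2|\sum_v\lambda_v(x)b_v|^2$, and its bias is bounded by (2). Therefore
$$
E\|f_\varrho-f_{\mathbf z}\|^2\le C\big(A^2+[f_\varrho]^2\big)E\|h\|^2. \tag{19}
$$

At the sample points we may use the competitor $\lambda_v=M_v(x_j)$. Since $|b_v|^2\le(m\int M_v\,d\mu)^{-1}$, convexity and (3) give
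$$
\int h^2d\mu\le CN^{-4/d}+2N/m. \tag{20}
$$

It remains to pass from $\mu$ to $\varrho_X$. The function $g$ is convex and $1$-Lipschitz, so it is a supremum of affine functions with gradients in $B$. Hence $h$ belongs to the fixed class $\mathcal H$ of $C$-Lipschitz functions $u:X\to[0,C]$ for which $u+|x|^2$ is convex.

By Bronshtein's theorem [6], uniformly bounded and uniformly Lipschitz convex functions on $X$ have $\eta$-entropy $O(\eta^{-d/2})$ in the supremum norm. So $\mathcal H$ contains an $N^{-2/d}$-net $\mathcal H_0$ with $\log|\mathcal H_0|\le CN$. The inequality $e^{-t}\le1-t/2$ on $[0,1]$ and independence give, for each $u\in\mathcal H_0$,
$$
E\exp\Big\{cm\Big(\tfrac12\|u\|^2-\int u^2d\mu\Big)\Big\}\le1.
$$
Summing over $u$ and using Jensen's inequality, we get
$$
E\max_{u\in\mathcal H_0}\Big(\tfrac12\|u\|^2-\int u^2d\mu\Big)\le CN/m.
$$
Apply this to the element of $\mathcal H_0$ nearest to $h$. With (20) it gives $E\|h\|^2\le C(N^{-4/d}+N/m)$, and (19) completes the proof. ∎

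The absence of atoms served only to identify $f_{\mathbf z}$ with $\sum_vc_v(\mathbf z)\lambda_v$. The latter estimator satisfies the same bound for every $\varrho_X$.

We close by showing that in Theorem 1.1 the partition must depend on $\mu$, and $p$ must be finite.

**Theorem 1.4.** *(i) For every partition of unity with $N$ elements there are a probability measure $\mu$ and a linear $f$ with $[f]=1$ such that*
$$
\|f-Q_{\mathbf M}f\|_{L^1(\mu)}\ge cN^{-1/d}.
$$
*(ii) For every $N$ there is a probability measure $\mu$ such that, for every partition of unity with $N$ elements, some linear $f$ with $[f]=1$ satisfies*
$$
\|f-Q_{\mathbf M}f\|_{L^\infty(\mu)}\ge cN^{-2/(d+1)}.
$$

**Proof.** (i) Let $F(x)=x$. Let $\eta$ be the supremum of $\|F-Q_{\mathbf M}F\|_{L^1(\mu)}$ over the uniform measures $\mu$ on boxes $I\subset X$, and write $c_{v,I}$ for the corresponding $c_v(F)$. By (18) with $b\in I$,
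$$
\sum_v\int_IM_v(x)|x-c_{v,I}|^2dx\le\eta\,\operatorname{diam}I\,\operatorname{vol}I. \tag{21}
$$

Draw a pair $(x,v)$ with law $M_v(x)\,dx$. Cut $X$ successively by cubic grids of mesh $2^{-i}$, $i=1,2,\dots$, with independent uniform random shifts. Let $I_i$ be the box containing $x$ after $i$ cuts, and $I_0=X$. By (21), $E|x-c_{v,I_{i-1}}|^2\le C\eta2^{-i}$. So the $i$-th grid separates $x$ from $c_{v,I_{i-1}}$ with probability at most
$$
C2^iE|x-c_{v,I_{i-1}}|\le C(\eta2^i)^{1/2}.
$$

Let $l$ be the least integer with $2^{ld}\ge2N$. If no separation occurs for $i\le l$, then $I_1,\dots,I_l$ are determined recursively by $v$ and the grids. In that case $x$ lies in one of $N$ boxes that depend only on the grids, each of volume at most $2^{-ld}$. This has probability at most $1/2$. Hence $1/2\le C(\eta2^l)^{1/2}$, that is, $\eta\ge cN^{-1/d}$. One of the coordinates of $F$ is the required $f$.

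(ii) Let $0<\delta\le1/4$. Consider the spheres about the centre of $X$ with radii $1/4+i\delta\le1/2$, $i\ge0$. Choose a maximal $\sqrt\delta$-separated set on each sphere, and list all these points $x_1,\dots,x_l$ in order of nondecreasing radius. Then $l\ge c\delta^{-(d+1)/2}$, so $l\ge2N$ when $\delta$ is a small multiple of $N^{-2/(d+1)}$. If $e_j$ is the outer unit normal at $x_j$, then
$$
\langle e_j,x_j-x_i\rangle\ge\delta\qquad\text{for }i<j.
$$

Give $x_j$ a mass $\mu_j$ proportional to $\tau^j$, where $\tau=\delta/16$. For any $\mathbf M$ we have $Q_{\mathbf M}f(x_j)=\sum_iq_{ji}f(x_i)$ with the stochastic matrix
$$
q_{ji}=\sum_v\frac{M_v(x_j)M_v(x_i)\mu_i}{\int M_v\,d\mu}.
$$
Its trace is at most $N$, so $q_{jj}\le1/2$ for some $j$. Since $\mu_jq_{ji}=\mu_iq_{ij}\le\mu_i$, we also have $\sum_{i>j}q_{ji}\le2\tau$. For $f=\langle e_j,\cdot\rangle$ we conclude that
$$
f(x_j)-Q_{\mathbf M}f(x_j)\ge\delta\big(\tfrac12-2\tau\big)-2\tau\ge\delta/4. \qquad ∎
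$$

For $d=1$, equal intervals attain the order in (ii). We have not determined the exact order in $L^\infty$ for $d\ge2$.
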